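# The Power Envelope of Supremum-Type Signal-Detection Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher Criticism (HC), the Berk-Jones test (B-J) and the $\phi$-divergence tests belong to a family of goodness-of-fit (GOF) tests that reject when some ordered p-value falls below its own threshold. Zhang, Jin and Wu showed how to calculate the power of any given member. This paper asks how powerful the best member is. For every sample size and every continuous i.i.d. alternative, an explicit formula gives the largest excess of power over size, up to absolute constants. When no single order statistic is informative, the best power at level $\alpha$ converges to $1-(1-\alpha)^{\exp\theta}$, with an explicit $\theta$. For p-values with a decreasing density, the worst-case loss to the Neyman-Pearson test has exact order $\sqrt{\log n/\log\log n}$. On the linear part of the normal-mixture detection boundary every member is powerless, even if tuned to the alternative. In that regime, with unknown signal strength, HC and B-J are optimal within the family down to the sharp constant. The main tool is an exact inequality: the power-to-size ratio of a member never exceeds that of the best order statistic it uses.

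## 1. Introduction

Rare and weak signals are commonly detected by comparing ordered p-values with a boundary. Different boundaries give HC, B-J and the other $\phi$-divergence tests, all of which attain the optimal detection boundary for sparse normal mixtures [6, 9]. Zhang, Jin and Wu [16] placed these tests in one family, with an arbitrary contrast function and an arbitrary supremum domain. They calculated the power of each member under any continuous i.i.d. alternative, and compared several members numerically.

This freedom of choice raises two questions: 1) how much power can be obtained by choosing the member as well as possible, and 2) how much is lost by staying inside the family. The formulas of [16] evaluate one boundary at a time, while these questions require bounds valid for all boundaries at once.

### 1.1 Limitations of current results

One line of work studies particular statistics. Li and Siegmund [10] compared the power of HC and B-J type tests. Ditzhaus and Janssen [5] proved that HC has no power on the detection boundary, where the likelihood ratio test has some. Ditzhaus [4] extended this to every $\phi$-divergence test. Porter and Stewart [13] showed that the generalized likelihood ratio test has a higher-order advantage over HC. These results leave open whether a better boundary would recover the loss.

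A second line considers the class itself. Arias-Castro and Ying [1] call its members threshold tests, and ask what such tests can achieve. Their benchmark is the best single threshold, and they compare detection boundaries at the level of polynomial exponents. We show below that the best single threshold can be powerless when the best member has power tending to one.

### 1.2 Our contribution

First, we determine the power of the best member against general alternatives. Theorem 3.1 is an exact inequality for boundary-crossing probabilities. Theorem 3.2 gives matching upper and lower bounds at every $n$, with no assumption on the shape of the alternative. Theorem 3.3 gives the exact limiting envelope when the evidence is spread over many scales.

Second, we apply these results to normal mixtures. Theorem 4.1 shows that no choice of boundary removes the loss found in [4, 5, 13], and finds how much of it an oracle can recover. Theorem 4.2 finds the sharp adaptive threshold of the family, which HC and B-J attain.

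Section 2 sets up the problem, Section 3 states the general results, and Section 4 treats normal mixtures. Section 5 discusses their scope. Proofs and lemmas are in the Appendix.

## 2. Problem Formulation and General Strategy

### 2.1 Background on Weak and Sparse Signals

The standard model is
$$H_0:X_i\overset{\text{i.i.d.}}{\sim}N(0,1),\qquad H_1:X_i\overset{\text{i.i.d.}}{\sim}(1-\epsilon)N(0,1)+\epsilon N(\mu,1),\tag{2.1}$$
with $\mu=\sqrt{2r\log n}$ and p-values $p_i=\bar\Phi(X_i)$. For $0<r<1/4$ its difficulty is governed by
$$\tau=\epsilon\, n^{1/2+r}.$$
If $\tau\to\tau_\infty<\infty$, the level-$\alpha$ Neyman-Pearson test has limiting power $\Phi(\tau_\infty+\Phi^{-1}(\alpha))$ [8]. The linear part of the detection boundary, where $\epsilon=n^{-\beta}$, $1/2<\beta<3/4$ and $r=\beta-1/2$, corresponds to $\tau=1$.

### 2.2 Study Formulation

In general, let $p_1,\dots,p_n$ be i.i.d., uniform under $H_0$ and with a continuous distribution function $D$ on $[0,1]$ under $H_1$. The GOF family of [16] consists of the statistics
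$$S_{n,\mathcal R}=\sup_{\mathcal R}f(i/n,p_{(i)}),\qquad \mathcal R=\{k_0\le i\le k_1\}\cap\{\alpha_0\le p_{(i)}\le\alpha_1\},$$
where $f$ decreases in its second argument.

We take $\alpha_0=0$, except where Corollary 2 is invoked. A member then rejects when $p_{(k)}\le u_k$ for some $k$, for a boundary $u\in[0,1]^n$. Every boundary arises, by taking $f(k/n,y)=u_k-y$. With $U_{(k)}$ denoting uniform order statistics, put
$$\Psi(u)=P(U_{(k)}\le u_k\text{ for some }k).$$
The size is $\Psi(u)$ and the power is $\Psi(D(u))$, with $D$ applied coordinatewise. The *power envelope* and the *advantage* of the family are
$$\mathcal E_n(\alpha)=\sup\{\Psi(D(u)):\Psi(u)\le\alpha\},\qquad \Delta_n=\sup_u\{\Psi(D(u))-\Psi(u)\}.$$
Thus $1-\Delta_n$ is the smallest attainable sum of the two error rates.

Let $\Delta_n^{W}$ be the advantage of Wilkinson's tests [14], which use a single order statistic. Let $\Delta_n^{NP}$ be that of all tests, which is the total variation distance between the hypotheses. Then $\Delta_n^W\le\Delta_n\le\Delta_n^{NP}$.

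### 2.3 General Strategy

We first bound the power-to-size ratio of a member by the ratios of its order statistics. An order statistic with a large ratio must have an extreme threshold, so it is rarely crossed. Balancing these two facts gives the upper bounds. Tests built from well-separated order statistics give the lower bounds. The following notation is used throughout.

*(N1)* $N(t)=\#\{i:U_i\le t\}$, $\sigma(t)=\sqrt{nt(1-t)}$ and $Z(t)=(N(t)-nt)/\sigma(t)$.

*(N2)* $B_k(t)=P(U_{(k)}\le t)=P(N(t)\ge k)$. For a set $S$ of indices, $\Psi_S(u)$ is the probability that $U_{(k)}\le u_k$ for some $k\in S$.

*(N3)* Cut $[0,1]$ at the points where $\operatorname{logit}t=\log\{t/(1-t)\}$ is an integer of absolute value at most $\log n$. This gives $J=2\lfloor\log n\rfloor+2$ *cells*. On the two end cells $\sigma^2<e$. On the $i$th inner cell from the nearer end, $\sigma^2\ge e^{i-1}/4$.

*(N4)* Let
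$$\delta(t)=\frac{n(D(t)-t)_+}{\sqrt{1+\sigma(t)^2}}.$$
The *profile* $\delta_1\ge\dots\ge\delta_J$ lists the suprema of $\delta$ over the cells in decreasing order. Put
$$\theta=\max_j\delta_j\sqrt{2\log j},\qquad \kappa=\delta_1+\theta.$$

*(N5)* For a *pair* of boundaries $u\le v$, the profile, $\theta$ and $\kappa$ are defined in the same way. The value of a cell is now the maximum of $n(v_k-u_k)/\sqrt{1+\sigma(u_k)^2}$ over the $u_k$ in it, or zero if there are none. We write $\ell_k=\log\{B_k(v_k)/B_k(u_k)\}$.

The profile of the pair $(u,u\vee D(u))$ is at most that of $D$. The standardized drift $\delta(t)$ is familiar from the analysis of HC [5, 6], and $\kappa$ is the classical order of the expected largest absolute value among independent $N(0,\delta_j^2)$ variables. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Analytical Results

### 3.1 Finite-Sample Results

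The first theorem compares a member with the Wilkinson tests of which it is the union.

**Theorem 3.1.** *Let $u,v\in[0,1]^n$ and $\lambda\ge1$. If $B_k(v_k)\le\lambda B_k(u_k)$ for every $k$, then $\Psi(v)\le\lambda\Psi(u)$. In particular, every member of positive size satisfies*
$$\frac{\text{power}}{\text{size}}\le 1\vee\max_{k:\,u_k>0}\frac{P(\mathrm{Bin}(n,D(u_k))\ge k)}{P(\mathrm{Bin}(n,u_k)\ge k)}.$$

The proof adapts the argument used for Gaussian maxima by Nazarov [11] and by Chernozhukov, Chetverikov and Kato [3]. See [2] for a copula view of such inequalities. The new step is that, on the arcsine scale, this argument applies exactly to order statistics.

The next theorem identifies the advantage of the family.

**Theorem 3.2.** *There are absolute constants $c,C$ such that, for every $n$ and every continuous $D$,*
$$c\min(1,\kappa)\le\Delta_n\le C\min(1,\kappa),\qquad c\min(1,\delta_1)\le\Delta_n^W\le C\min(1,\delta_1).$$
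*For any sequence of alternatives with $n\to\infty$, we have $\Delta_n\to1$ if and only if $\kappa\to\infty$.*

The family therefore gains from evidence at $j$ scales only through the factor $\sqrt{\log j}$. This fixes its position between the two benchmarks.

**Corollary 1.** *Let $n\ge16$. For every $D$,*
$$\Delta_n\le C\sqrt{\log\log n}\;\Delta_n^W.$$
*For every concave $D$,*
$$\Delta_n^{NP}\le C\sqrt{\frac{\log n}{\log\log n}}\;\Delta_n.$$
*Both orders are attained by $D(t)=(1-\epsilon)t+\epsilon\sqrt t$ with $\epsilon=(n\log n)^{-1/2}$.*

### 3.2 The Limiting Envelope

By Theorem 3.2, the condition $\delta_1\to0$ says exactly that all Wilkinson tests are powerless. In this case the envelope has a universal limit.

**Theorem 3.3.** *Consider any sequence of alternatives with $\delta_1\to0$ and $\theta\to\theta_\infty\in[0,\infty]$. If $\theta_\infty=0$, assume also that $D(t)\ge t$. Then, for every $\alpha\in(0,1)$,*
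$$\mathcal E_n(\alpha)\longrightarrow1-(1-\alpha)^{\exp\theta_\infty}.$$

The modified HC discards p-values below $\alpha_0=1/n$, so its rejection region is not monotone. When the p-value density is decreasing, such truncation does not raise the limiting envelope.

**Corollary 2.** *If the alternatives in Theorem 3.3 are concave and $n\to\infty$, its conclusion remains true when the supremum includes all members with $0\le\alpha_0\le1/2$.*

## 4. Power Comparison under Normal Mixtures

Write $L=\log n$. We first allow the test to know both $\epsilon$ and $\mu$.

**Theorem 4.1.** *In model (2.1), fix $0<r<1/4$ and suppose that*
$$\frac{\tau\sqrt{\log L}}{(\pi rL)^{1/4}}\to x\in[0,\infty].$$
*Then the largest power among level-$\alpha$ members with $\alpha_0\le1/2$ tends to $1-(1-\alpha)^{\exp x}$.*

For example, take $\tau=1$ and $\alpha=0.05$. The Neyman-Pearson power tends to about $0.26$, while the envelope of the whole family tends to $0.05$.

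In practice the signal strength is unknown, and one boundary must serve for a range of $r$.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$, $0<r_1<r_2<1/4$ and $\nu>0$. For each $r\in[r_1,r_2]$, choose $\epsilon$ so that $\tau=\nu(\pi rL)^{1/4}\sqrt{\log L}$.*

1. *If $\nu<\sqrt2-1$, every sequence of level-$\alpha$ boundaries satisfies $\limsup_n\inf_r\text{power}\le\alpha$.*
2. *If $\nu>\sqrt2-1$, each level-$\alpha$ one-sided $\phi$-divergence test of [16], with $s\in[-1,2]$ and $\mathcal R=\{1\le i\le n/2\}$, satisfies $\inf_r\text{power}\to1$.*

Part 2 covers $HC^{2004}$, B-J, the reverse B-J and $HC^{2008}$. The table collects the orders of $\tau$ at which nontrivial power begins.

| Test | Order of $\tau$ |
|---|---|
| Neyman-Pearson, $r$ known | $1$ |
| Best member, $r$ known | $L^{1/4}(\log L)^{-1/2}$ |
| Best single order statistic, $r$ known | $L^{1/4}$ |
| Best member, $r$ unknown (HC, B-J) | $L^{1/4}(\log L)^{1/2}$ |

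## 5. Discussion

In the normal mixtures of Section 4, the evidence is spread over about $\sqrt{\log n}$ cells. A supremum combines these cells inefficiently, whatever its boundary. Closing the gap to the likelihood ratio test therefore requires a statistic outside the family.

The results have three limits. We have not computed the constants in Theorem 3.2. When $\delta_1$ stays of order one, we obtain the order of the advantage but not its limit. Finally, the factors in Section 4 grow slowly. At $n=10^4$ and $r=0.2$, the factor $(\pi rL)^{1/4}/\sqrt{\log L}$ is only $1.04$, so the exact calculations of [16] remain the appropriate way to rank particular tests at such sample sizes.

## Appendix A. Proofs

### A.1 Proofs of the Main Theorems

The lemmas cited here are in Section A.2. We repeatedly use the fact that, for a pair $u\le v$ and any partition of the indices into sets $S$,
$$\Psi(v)-\Psi(u)\le\sum_S\{\Psi_S(v)-\Psi_S(u)\}.\tag{A.1}$$

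#### A.1.1 Proof of Theorem 3.1

Regard $\Psi(u)$ as a function $F(a)$ of the local levels $a_k=B_k(u_k)$. It is continuous and nondecreasing on $[0,1]^n$. It suffices to show that $F(ha)/h$ is nonincreasing in $h\in(0,1]$ for $a\in(0,1)^n$. By continuity, this gives $\Psi(u)\ge F((B_k(v_k)/\lambda)_k)\ge\Psi(v)/\lambda$.

Fix $k$. Put $\xi_j=U_{(j)}/U_{(k)}$ for $j<k$, and $\xi_j=(1-U_{(j)})/(1-U_{(k)})$ for $j>k$. The vector $\xi$ is independent of $U_{(k)}$, and its coordinates have continuous laws on $(0,1)$. Hence $F$ has continuous partial derivatives
$$\frac{\partial F}{\partial a_k}=G_k:=P(U_{(j)}>u_j\text{ for all }j\ne k\mid U_{(k)}=u_k).$$
The required monotonicity follows once we show
$$\sum_ka_kG_k\le F(a).\tag{A.2}$$

Let $\omega(t)=\arcsin\sqrt t$ and $Y_j=\omega(u_j)-\omega(U_{(j)})$. The events
$$E_k=\{Y_k\ge0,\ Y_k>Y_j\text{ for all }j\ne k\}$$
are disjoint subsets of the rejection event. Hold $\xi$ fixed and vary $x=U_{(k)}$. For $j<k$,
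$$\frac{d}{dx}\omega(U_{(j)})=\frac12\sqrt{\frac{\xi_j}{x(1-\xi_jx)}}\le\frac1{2\sqrt{x(1-x)}}=\omega'(x).$$
The same bound holds for $j>k$, because $\omega(1-t)=\pi/2-\omega(t)$. So every difference $Y_k-Y_j$ is nonincreasing in $x$.

With probability $G_k$, the vector $\xi$ is such that $Y_j<0=Y_k$ for all $j\ne k$ at $x=u_k$. For such $\xi$, the event $E_k$ occurs for every $x\le u_k$. Thus $P(E_k)\ge a_kG_k$, and summing gives (A.2). ∎

#### A.1.2 Proof of Theorem 3.2

*Upper bounds.* We prove that every pair, with its own $\kappa$, satisfies
$$\Psi(v)-\Psi(u)\le C\kappa.\tag{A.3}$$
We may assume $0<\kappa\le1$. Apply Lemma 4 with $\gamma=A=1$. The indices outside $K$ contribute at most $C\delta_1$ to (A.1), and those with $\ell_k=0$ contribute nothing. Split the others into
$$S_i=\{k\in K:2i\kappa<\ell_k\le2(i+1)\kappa\},\qquad i\ge0.$$
For $i\ge1$ we have $2i\kappa\ge2\theta+i\delta_1$. Hence $\Psi_{S_i}(v)\le Ce^{-ci}$ for all $i\ge0$. By Theorem 3.1,
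$$\Psi_{S_i}(v)-\Psi_{S_i}(u)\le(1-e^{-2(i+1)\kappa})\Psi_{S_i}(v)\le C(i+1)\kappa e^{-ci}.$$
Summing proves (A.3). Taking $v=u\vee D(u)$ gives both upper bounds, since a pair using one index has $\theta=0$.

*Lower bound from one order statistic.* Assume $\delta_1>0$ and choose $t$ with $\delta(t)\ge\delta_1/2$. Put $\bar\sigma=\sqrt{1+\sigma(t)^2}$, $h=\min(1,\delta_1/2)$ and $t'=t+h\bar\sigma/n\le D(t)$.

For $x\in[t,t']$, a $\mathrm{Bin}(n-1,x)$ variable has variance at most $2\bar\sigma^2$ and mean within $\bar\sigma$ of $(n-1)t$. With probability at least $1/2$ it lies within $3\bar\sigma$ of $(n-1)t$, a range containing at most $7\bar\sigma$ integers. Now
$$B_k'(x)=nP(\mathrm{Bin}(n-1,x)=k-1).\tag{A.4}$$
The corresponding differences $B_k(t')-B_k(t)$ therefore sum to at least $h\bar\sigma/2$, and one of them is at least $h/14$. So $\Delta_n\ge\Delta_n^W\ge c\min(1,\delta_1)$.

*Lower bound from many order statistics.* Write $\theta=\delta_m\sqrt{2\log m}$. If $m$ is below an absolute constant $m_0$, then $\theta\le C\delta_1$ and we are done. Otherwise choose $m$ points in distinct cells with $\delta(t)\ge\delta_m/2$, and apply Lemma 5 with $a=1/2$.

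The function $H(x)=-\log Q(z,x/\sqrt{2\log m})$ is convex. It tends to $e^x\log2$ for fixed $x$ as $m\to\infty$. For $m_0$ large we therefore have $H(0)\le1$ and $H(0)-H(-1)\ge0.4$. Convexity gives $H(\theta/2)\ge H(0)+0.2\,\theta$, so
$$\Delta_n\ge e^{-H(0)}-e^{-H(\theta/2)}\ge e^{-1}(1-e^{-0.2\,\theta}).$$

*Complete detection.* Suppose $\kappa\to\infty$, and argue along subsequences. If $\delta_1\to\infty$, choose $t$ with $\delta(t)\to\infty$ and $k=\lceil n(t+D(t))/2\rceil$. Both error rates of the test $\{p_{(k)}\le t\}$ vanish by Chebyshev's inequality. If $\delta_1$ is bounded, then $\theta\to\infty$ and $m\to\infty$. Lemma 5 gives limiting size $a$ and limiting power at least $1-(1-a)^{\exp x}$, for every $a\in(0,1)$ and $x>0$. In both cases $\Delta_n\to1$.

Conversely, suppose $\kappa\le A$ and $\Psi(u)\to0$ along a subsequence, and put $v=u\vee D(u)$. Theorem 3.1 and Lemma 4 give
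$$\Psi_K(v)\le e^{(2+y)A}\Psi(u)+Ce^{-cy}$$
for every $y\ge0$, so $\Psi_K(v)\to0$. For $k\notin K$, the threshold $u_k$ is within $2M^2/n$ of $0$ or of $1$. The second case is eventually impossible, since $\Psi(u)\ge u_k^n$. Hence $v_k\le C/n$ for all $k\notin K$, and the power is at most $1-(1-C/n)^n+o(1)$. This stays away from one. ∎

#### A.1.3 Proof of Corollary 1

The first inequality follows from $\kappa\le\delta_1(1+\sqrt{2\log J})$.

For the second, $E(t)=D(t)-t$ is concave and vanishes at $0$ and $1$, so $|E'(t)|\le E(t)/\{t(1-t)\}$. Let $E_0$ be $E$ replaced by its linear interpolant on the two end cells. There $nE\le C\delta_1$, so this changes the law of the sample by at most $C\delta_1$ in total variation.

On an inner cell with profile value $\delta_j$,
$$n\int E'^2\,dt\le\int\frac{n^2E^2}{\sigma^2}\,d(\operatorname{logit}t)\le5\delta_j^2.$$
Each end cell has length at least $1/(n+1)$, so it contributes at most $C\delta_1^2$ to $n\int E_0'^2$. Kullback-Leibler divergence is at most $\chi^2$ divergence, and Pinsker's inequality gives
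$$\Delta_n^{NP}\le C\Big(\sum_j\delta_j^2\Big)^{1/2}\le C\kappa\Big(\sum_{j\le J}\frac1{\log(1+j)}\Big)^{1/2}\le C\kappa\sqrt{\frac J{\log J}}.$$
Combine this with $\Delta_n^{NP}\le1$ and Theorem 3.2.

In the example, $\delta(t)\le\epsilon\sqrt n$ everywhere and $\delta(t)\ge c\,\epsilon\sqrt n$ on $[1/n,1/2]$. Thus $\Delta_n^W\asymp L^{-1/2}$ and $\Delta_n\asymp\sqrt{(\log L)/L}$. The statistic $\sum_ip_i^{-1/2}1\{p_i\ge n^{-1/2}\}$ has variance $(1+o(1))nL/2$ under both hypotheses. Its means differ by $(1+o(1))\sqrt{nL}/4$, and its summands are at most $n^{1/4}$. Lindeberg's theorem gives $\liminf\Delta_n^{NP}>0$. ∎

#### A.1.4 Proof of Theorem 3.3

*Lower bound.* If $\theta_\infty=0$, any member of size $\alpha$ has power at least $\alpha$. Otherwise the index $m$ attaining $\theta$ tends to infinity, because $\delta_1\to0$. For $0<x<\theta_\infty$, there are eventually $m$ points in distinct cells with $\delta(t)\ge x/\sqrt{2\log m}$. Apply Lemma 5 with $a<\alpha$, and then let $a\uparrow\alpha$ and $x\uparrow\theta_\infty$.

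*Upper bound.* It suffices to show that every sequence of pairs with $\delta_1\to0$ and $\limsup\theta<\log\lambda<\infty$ satisfies
$$1-\Psi(v)\ge(1-\Psi(u))^\lambda-o(1).\tag{A.5}$$
Suppose not. Along a subsequence, $\Psi(u)\to a$ and
$$1-(1-a)^\lambda<b<\liminf\Psi(v)$$
for some $b<1$.

Apply Lemma 4 with $\gamma$ small and $y=\delta_1^{-1/2}$. It shows that resetting $v_k=u_k$, whenever $k\notin K$ or $\ell_k>\log\lambda$, changes $\Psi(v)$ by $o(1)$. Make this change, and then move $v$ continuously toward $u$ until $\Psi(v)=b$. Now $B_k(v_k)\le\lambda B_k(u_k)$ for all $k$. By Lemma 3, the logits of $u_k$ and $v_k$ differ by at most one whenever $v_k\ne u_k$.

Fix an integer $q\ge3$, and assign each index $k$ to the cell of $v_k$. Divide the cells into consecutive runs of length $q$, and color the runs periodically with $q$ colors. By Lemma 1(c), the cells of some color have total crossing probability at most $7/\{q(1-b)\}$. Delete their indices.

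The remaining indices form groups $S_1,S_2,\dots$, each occupying at most $q^2$ consecutive cells. For either boundary, the thresholds of $S_g$ and $S_{g'}$ are at logit distance at least $q|g-g'|-1$.

Put $a_g=\Psi_{S_g}(u)$ and $b_g=\Psi_{S_g}(v)\le b$. Theorem 3.1, Lemma 1(c) and (A.3) give, respectively,
$$b_g\le\lambda a_g,\qquad\sum_gb_g\le\frac7{1-b},\qquad \max_g(b_g-a_g)\le C_q\delta_1.$$
Therefore
$$\log\frac{1-a_g}{1-b_g}\le(b_g-a_g)+\frac{(b_g-a_g)b_g}{1-b_g}\le(\lambda-1)a_g+\frac{C_q\delta_1b_g}{1-b}.$$
Sum over $g$ and use $a_g\le-\log(1-a_g)$ to obtain
$$\prod_g(1-b_g)\ge(1-o(1))\prod_g(1-a_g)^\lambda.$$
On the other hand, Lemma 1(a) and (b) give
$$1-b\ge\prod_g(1-b_g)-\frac Cq,\qquad\prod_g(1-a_g)\ge1-\Psi(u)-Ce^{-q/2},$$
with $C$ depending only on $b$. Pass to the limit along the subsequence, and then let $q\to\infty$. This gives $1-b\ge(1-a)^\lambda$, a contradiction. ∎

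#### A.1.5 Proof of Corollary 2

Only the upper bound with $\theta_\infty<\infty$ needs proof. Write $a=\alpha_0\in(0,1/2]$, and condition on the number $T$ of p-values below $a$. The two binomial laws of $T$ have a monotone likelihood ratio, so their total variation distance is at most $\Delta_n^W\to0$. We may thus average over the null law of $T$, and assume $|T-na|\le n^{2/3}$.

Rescale the other $n'=n-T$ p-values by $t=a+(1-a)x$. Conditionally, the test is an untruncated member applied to these values. They are uniform under $H_0$, and have a distribution function $\tilde D$ under $H_1$. Let $E(t)=D(t)-t$. Concavity gives $E(a)\ge aE(t)/t$, so
$$\tilde D(x)-x=\frac{E(t)-(1-x)E(a)}{1-D(a)}\le\frac{E(t)\,x/t}{1-D(a)}.$$
Here $n'\sim n(1-a)\sim n(1-D(a))$, $(1-a)(1-x)=1-t$ and $x\le t$. Hence, uniformly in $x$,
$$\tilde\delta(x)\le(1+o(1))\,\delta(t)\sqrt{x/t}.$$

For $x\ge a$, we have $0\le\operatorname{logit}t-\operatorname{logit}x\le\log4$. So each original cell meets the images of only boundedly many new cells contained in $[a,1]$. On the $i$th remaining new cell, counted leftward, $x/t\le Ce^{-i}$. It follows that
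$$\tilde\delta_j\le(1+o(1))\max\{\delta_{\lceil j/C\rceil},\,C\delta_1e^{-j/4}\}.$$
Thus $\tilde\delta_1\to0$ and $\tilde\theta\le\theta_\infty+o(1)$.

Fix $\lambda>\exp\theta_\infty$. By (A.5), the conditional power is at most $1-(1-\alpha_T)^\lambda+o(1)$, where $\alpha_T$ is the conditional size. The error is uniform in $T$, because (A.5) holds for every sequence. Apply Jensen's inequality and let $\lambda\downarrow\exp\theta_\infty$. ∎

#### A.1.6 Proof of Theorem 4.1

By Lemma 6, $\delta_1\sim d_*$. There are $L^{1/2+o(1)}$ cells with value $(1+o(1))d_*$, and all but $L^{1/2+o(1)}$ cells have value at most $d_*/L$. Hence $\theta\sim d_*\sqrt{\log L}\to x$.

For finite $x$ we have $\delta_1\to0$, and $D$ is concave. Theorem 3.3 and Corollary 2 apply. The case $x=\infty$ follows because the power of every boundary increases with $\epsilon$. ∎

#### A.1.7 Proof of Theorem 4.2

Here $d_*=\nu\sqrt{\log L}$ in Lemma 6.

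*Part 1.* Take a grid of admissible values of $\mu$ with spacing $2\log L$. It has $L^{1/2+o(1)}$ points, and no cell meets two of the windows
$$W_\mu=\{\bar\Phi(2\mu+y):|y|\le\log L\}.$$
Let $\Psi(u)\le\alpha$. By Lemma 1(c), for some grid value the set $S=\{k:u_k\in W_\mu\}$ has $\Psi_S(u)\le L^{-1/2+o(1)}$. Take this alternative and put $v=D(u)$. Lemma 6 and (A.3) give $\Psi_{S^c}(v)\le\alpha+o(1)$.

For $k\in S$, the points $v_k$ lie in $L^{1/2+o(1)}$ cells, on which $\sigma$ exceeds a positive power of $n$. Fix $\gamma>0$ and define $z_k$ as in Lemma 3. By Lemma 2, the indices with $z_k>(1+\gamma)\sqrt{\log L}$ have joint crossing probability $o(1)$. By Lemma 3, the others satisfy
$$\ell_k\le\{(1+\gamma)\nu+\nu^2/2+o(1)\}\log L.$$
Theorem 3.1 now gives
$$\Psi_S(v)\le L^{(1+\gamma)\nu+\nu^2/2-1/2+o(1)}+o(1).$$
Since $\nu<\sqrt2-1$ means $\nu+\nu^2/2<1/2$, this tends to zero for small $\gamma$.

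*Part 2.* Take any sequence $r_n\in[r_1,r_2]$, and choose $\gamma\in(0,\nu)$ with $\sqrt2-\nu+2\gamma<1$. Apply Lemma 5 to $L^{1/2+o(1)}$ points with $|y|\le1/\log L$, taking
$$z=(\sqrt2+\gamma)\sqrt{\log L},\qquad d=(\nu-\gamma)\sqrt{\log L}.$$
Then $w\bar\Phi(z-d)\to\infty$. So, with probability tending to one under $H_1$, some $p_{(k_i)}\le t_i$. These indices are below $n/2$.

For $t\le x$, the contrast is $f_s(x,t)=\sqrt{2nK_s(x,t)}$, where $K_s$ is the $\phi$-divergence between Bernoulli laws. Since $k_i/(nt_i)\to1$ uniformly, Taylor expansion gives $f_s(k_i/n,t_i)=(1+o(1))z$. On the event above, the statistic is at least this large.

By Jager and Wellner [9, Theorem 3.1], under $H_0$ the quantity $n\sup_tK_s(N(t)/n,t)$, taken over $U_{(1)}\le t<U_{(n)}$, is at most $(1+o_P(1))\log L$. The critical value is therefore at most $(1+o(1))\sqrt{2\log L}$, and the power tends to one. ∎

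### A.2 Fundamental Lemmas and Proofs

**Lemma 1.** *Let $A_i$ be crossing events whose thresholds lie in disjoint intervals, at logit distances $g_{ij}$ from one another.*

*(a) $0\le\operatorname{Cov}(1_{A_i},1_{A_j})\le e^{-g_{ij}/2}\sqrt{P(A_i)P(A_j)}$.*

*(b) $0\le P(\bigcap_iA_i^c)-\prod_iP(A_i^c)\le\sum_{i<j}\operatorname{Cov}(1_{A_i},1_{A_j})$.*

*(c) If $A_i$ is the event that $u$ is crossed at a threshold in the $i$th cell, then $\sum_iP(A_i)\le7/(1-\Psi(u))$.*

*Proof.* By Harris's inequality, increasing functions of the independent variables $U_1,\dots,U_n$ are nonnegatively correlated. The events $A_i^c$ are increasing, which gives both lower bounds.

For $s\le t$ at logit distance $g$, the indicators $1\{U_1\le s\}$ and $1\{U_1\le t\}$ have correlation $e^{-g/2}$. Witsenhausen's theorem [15] says that maximal correlation is unchanged on passing to $n$ independent copies of a pair. So any functions of $N(s)$ and $N(t)$ have correlation at most $e^{-g/2}$. The Markov property of $N$, applied at the facing endpoints of the intervals, gives (a).

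The upper bound in (b) is a standard inequality for associated variables (compare [12]). The function $\sum_{i<j}1_{A_i^c}-\prod_{i<j}1_{A_i^c}$ is increasing, so its covariance with $1_{A_j^c}$ is nonnegative. Induction on $j$ gives the bound.

For (c), let $X=\sum_i1_{A_i}$. By (a),
$$\operatorname{Var}X\le\{1+2/(1-e^{-1/2})\}EX\le7EX.$$
Chebyshev's inequality gives $1-\Psi(u)=P(X=0)\le7/EX$. ∎

**Lemma 2.** *Let $0<\eta<1$, and let $I$ be an interval of logit length at most $2$ on which $\sigma\ge\sigma_0$. For $x\ge0$,*
$$P(\sup_IZ\ge x)\le C_\eta\{e^{-(1-\eta)x^2/2}+e^{-c_\eta\sigma_0x}\}.$$

*Proof.* The process $(N(t)-nt)/(1-t)=Z(t)\sqrt{nt/(1-t)}$ is a martingale. Divide $I$ into pieces of logit length at most $\eta/2$, and put $x'=e^{-\eta/4}x$. On each piece, Doob's inequality and Bernstein's exponential-moment bound at the right endpoint give the bound
$$\exp\Big\{-\frac{x'^2}{2+2x'/(3\sigma_0)}\Big\}.$$
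The cases $x'\le\eta\sigma_0$ and $x'>\eta\sigma_0$ give the two terms. ∎

**Lemma 3.** *For each $\eta>0$ there is $C_\eta$ with the following property. Suppose that $0\le n(v_k-u_k)\le d\sqrt{1+\sigma(u_k)^2}$ and $\sigma(u_k)\ge C_\eta(1+d)$. Then $\operatorname{logit}v_k-\operatorname{logit}u_k\le1$ and*
$$\ell_k\le(1+\eta)\,d\,(z_k+d/2+1),\qquad\text{where } z_k=(k-nv_k)_+/\sigma(v_k).$$

*Proof.* Write $N=N(t)$. Differentiating the binomial probabilities gives
$$(\log B_k)'(t)=\frac n{\sigma(t)^2}E(N-nt\mid N\ge k).$$
Put $k_*=\lfloor nt\rfloor$. We have $P(N\ge k_*)\ge1/2$ and $E(N-nt)_+\le\sigma(t)/2$. So the conditional mean is at most $\sigma(t)$ for $k\le k_*$. For $k>k_*$, log-concavity of the binomial law gives
$$E(N-k\mid N\ge k)\le E(N-k_*\mid N\ge k_*)\le\sigma(t)+1.$$
Consequently,
$$\ell_k\le\int_{u_k}^{v_k}\frac n{\sigma(t)^2}\{z_k\sigma(v_k)+n(v_k-t)+\sigma(t)+1\}\,dt.$$
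On this interval $|\sigma(t)^2-\sigma(u_k)^2|\le n(v_k-u_k)$. Hence $\sigma(t)/\sigma(u_k)$ is as close to one as we wish when $C_\eta$ is large. Integration gives the bound on $\ell_k$. The bound on the logits follows from $(\operatorname{logit})'=n/\sigma^2$. ∎

**Lemma 4.** *Fix $0<\gamma\le1$ and $A\ge1$. There are $M,C,c$, depending only on $\gamma$ and $A$, such that every pair with $\delta_1\le A$ satisfies the following, where $K=\{k:\sigma(u_k)\ge M\}$.*

*(a) $\sum_{k\notin K}\{B_k(v_k)-B_k(u_k)\}\le C\delta_1$.*

*(b) For $y\ge0$, the set $S=\{k\in K:\ell_k>(1+\gamma)\theta+y\delta_1\}$ has $\Psi_S(v)\le Ce^{-cy}$.*

*Proof.* Choose $\eta\in(0,1)$ so that $\rho=(1-\eta)(1+\gamma)^2/(1+\eta)^2>1$. Choose $M\ge2$ large enough for Lemma 3 to apply with $d\le A$.

For $k\notin K$ we have $n\min(u_k,1-u_k)\le2M^2$ and $n(v_k-u_k)\le2M\delta_1$. By (A.4),
$$B_k'(t)\le n\min\Big\{\frac{(nt)^{k-1}}{(k-1)!},\frac{(n(1-t))^{n-k}}{(n-k)!}\Big\}.$$
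Integrating and summing over $k$ gives (a).

For (b), we may assume $y\ge2A+4$. Suppose that $k\in S$, that $u_k$ lies in the cell of rank $j$ in the profile, and that $U_{(k)}\le v_k$. Then $\delta_j>0$ and $z_k\le Z(v_k)_+$. Lemma 3 with $d=\delta_j$ gives
$$Z(v_k)\ge\frac{1+\gamma}{1+\eta}\sqrt{2\log j}+\frac y4.$$
The point $v_k$ lies in that cell, extended by one logit unit. Apply Lemma 2 to each extended cell, and use the lower bound on $\sigma$ in (N3). This gives
$$\Psi_S(v)\le C\sum_jj^{-\rho}e^{-cy^2}+C\sum_{i\ge1}\exp(-cye^{i/2})\le Ce^{-cy}.\qquad∎$$

**Lemma 5.** *From any $m$ points in distinct cells, with $m$ large, one can select $w\sim m/\log^2m$ points $t_1<\dots<t_w$ with the following properties. For $|z|\le\log m$, the integers $k_i=\lceil nt_i+z\sigma(t_i)\rceil$ are distinct and lie in $\{1,\dots,n\}$. The function*
$$Q(z,d)=P(U_{(k_i)}>t_i+d\sigma(t_i)/n\text{ for all }i)$$
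*is log-concave in $d\in\mathbb R$. For $|d|\le\log m$,*
$$Q(z,d)=\Phi(z-d)^w+o(1),$$
*with an error bound depending only on $m$. In particular, if $a\in(0,1)$ and $x\in\mathbb R$ are fixed and $\Phi(z)^w=1-a$, then*
$$Q(z,x/\sqrt{2\log m})\to(1-a)^{\exp x}.$$

*The member with thresholds $u_{k_i}=t_i$, and all others zero, has size $1-Q(z,0)$. If every $\delta(t_i)\ge d>0$, its power is at least $1-Q(z,d)$.*

*Proof.* Put $q=\lceil\log^2m\rceil$. Discard the first and last $q$ points, and keep every $q$th of the rest. The retained points have logit gaps at least $q-1$, and $\sigma(t_i)^2\ge e^{q-1}/4$. Both $k_i/n$ and $t_i+d\sigma(t_i)/n$ are then within logit distance $o(1)$ of $t_i$.

By the Berry-Esseen theorem, each marginal probability in $Q$ is $\Phi(z-d)+O(e^{-q/2}\log^2m)$. By Lemma 1, $Q$ differs from the product of its marginals by $O(m^2e^{-q/2})$. This proves the approximation. When $\Phi(z)^w=1-a$, we have $z\sim\sqrt{2\log m}$, and so $\bar\Phi(z-x/\sqrt{2\log m})/\bar\Phi(z)\to e^x$.

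Finally, $Q(z,d)/n!$ is the volume of the section at $d$ of a convex set in $\mathbb R^{n+1}$. It is therefore log-concave by the Brunn-Minkowski inequality, which Frey [7] used in a similar way for confidence bands. The statements on size and power follow from the definitions. ∎

**Lemma 6.** *In model (2.1), put $d_*=\tau(\pi rL)^{-1/4}$ and $t=\bar\Phi(2\mu+y)$. Uniformly for $r$ in compact subsets of $(0,1/4)$, and for large $n$,*
$$\delta(t)=(1+o(1))\,d_*e^{-y^2/4}\ \text{ if }|y|\le\log L,\qquad\delta(t)\le d_*/L\ \text{ otherwise}.$$
*For $1/\log L\le h\le\log L$, the range $|y|\le h$ meets $L^{1/2+o(1)}$ cells.*

*Proof.* We have $D(t)-t=\epsilon\{\bar\Phi(\mu+y)-\bar\Phi(2\mu+y)\}$. For $|y|\le\log L$, $nt=n^{1-4r+o(1)}\to\infty$. Mills' ratio gives
$$\delta(t)\sim\epsilon\sqrt n\,\frac{\bar\Phi(\mu+y)}{\sqrt{\bar\Phi(2\mu+y)}}\sim\epsilon\sqrt n\Big(\frac2{\pi\mu^2}\Big)^{1/4}e^{\mu^2/2-y^2/4}=d_*e^{-y^2/4}.$$
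For other $y$, use $ce^{-x^2/2}/(1+x)\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, together with $D(t)-t\le\epsilon(1-t)$. These give
$$\frac{\delta(t)}{\tau}\le\begin{cases}C\sqrt{1+2\mu+y}\;e^{-y^2/4},&y\ge-\mu,\\ C\sqrt{1+\mu}\;e^{-\mu^2/4},&-2\mu\le y<-\mu,\\ e^{-\mu^2/2},&y<-2\mu.\end{cases}$$
For $|y|>\log L$, each bound is eventually smaller than any fixed negative power of $L$. The cell count follows from $|d(\operatorname{logit}t)/dy|\sim2\mu$ on $|y|\le\log L$. ∎
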